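# Exact lower bounds in probabilistic entailment: Which functions arise from quasi conjunction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, in the setting of coherence, all the functions which occur as the exact lower bound of a probabilistic entailment with a common threshold on the premises. Let a finite p-consistent family $\mathcal F$, with arbitrary logical dependencies, p-entail a conditional event which can be false. Let $l(p)$ be the least coherent probability of the conclusion when every premise has probability at least $p$, and let $\theta(p)$ be the ratio between the odds of $l(p)$ and the odds of $p$. We show that a nonnegative function, not identically zero, occurs as $\theta$ if and only if it is nondecreasing, left-continuous, piecewise rational over $\mathbb Q$ with algebraic breakpoints, and *all its critical values are rational*. It occurs for the quasi conjunction of the premises if and only if it is also continuous and bounded. Finally, we examine the quasi conjunction when no premise is redundant. Near $p=1$, the possible worst-case odds against it are then exactly the generating functions of walks in finite loopless digraphs.

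## 1. Introduction

In the probabilistic logic of Adams ([1]) an inference is valid when sufficiently probable premises make the conclusion as probable as we wish. In applications the premises have a fixed probability, and one needs the exact bound which they impose on the conclusion. A central inference is the QAND rule ([1, 8]), which leads from a family of conditional events to its quasi conjunction. Gilio and Sanfilippo ([10]) proved, under coherence, that this rule is valid and that every nontrivial p-entailment reduces to it through the Goodman-Nguyen inclusion relation.

Their proof of QAND has two cases. For logically independent events the exact lower bound is the Łukasiewicz t-norm. For logically dependent events this bound remains valid, but need not be exact. We ask what the exact bound can be in the second case, and whether general p-entailments have bounds which no quasi conjunction has. We answer both questions completely for a common threshold on the premises, with no restriction on their number.

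Exact bounds are known for particular rules. Those of System P are given in [9]. In [11] special logical dependencies are shown to give the minimum, product and Hamacher t-norms as lower bounds for quasi conjunction. The uncertainty transmitted by more or less essential premises is studied in [2, 3]. Inference at a fixed threshold is treated by linear programming in [13] and in [5], where critical thresholds for association rules are identified. Piecewise rationality is a standard feature of parametric linear programs (see, e.g., [6]).

The closest inverse result which we know is due to Ashkenazi-Golan, Solan and Zseleva ([4]): on a compact interval, every continuous piecewise rational function is the value of a matrix game with affine entries. We borrow their way of combining games. Their proof, however, uses real coefficients and changes of sign, whereas conditional events provide only rational coefficients and monotone dependence on the threshold. Together, these two restrictions produce an arithmetic obstruction, and we prove that it is the only new one.

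We proceed as follows. In Section 2 we collect the notions which we need. In Section 3 we obtain necessary conditions on exact bounds. In Section 4 we study a class $\mathcal V$ of values of monotone games. In Section 5 we prove the two characterizations (Theorems 5 and 6). In Section 6 we treat families without redundant premises, and in Section 7 we add some final comments.

## 2. Some Preliminary Notions

In this section we recall some facts on: (i) coherence; (ii) p-entailment and quasi conjunction; (iii) matrix games.

### 2.1. Coherence

A conditional event $E|H$, with $H\ne\emptyset$, is true on $EH$, false on $E^cH$ and void on $H^c$. The constituents $C_h$ of a finite family are the possible combinations of truth values of its members. A constituent *verifies* or *falsifies* a member when it makes it true or false, respectively. A *mass* $\lambda$ is a nonnegative weight on the constituents, or on the atoms of a finer finite partition, extended additively. For a vector $x$ we write $x(S)=\sum_{h\in S}x_h$, and $|x|$ is the sum of all its components.

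A coherent assessment on a finite family is the same as a restriction of a full conditional probability on a finite algebra ([7]). Such conditional probabilities are the limits of those induced by strictly positive distributions ([12, Thm 1]). Thus we have

**Theorem 1.** An assessment on a finite family $\{E_i|H_i\}$ is coherent if and only if it is a limit of assessments $\big(\lambda(E_iH_i)/\lambda(H_i)\big)_i$ with $\lambda$ strictly positive. In particular, the coherent assessments form a compact set.

### 2.2. Probabilistic entailment and quasi conjunction

A family $\mathcal F=\{E_1|H_1,\dots,E_n|H_n\}$ is *p-consistent* if, for every $p<1$, some coherent assessment gives all its members probability at least $p$. In this case, given $E|H$ and $p\in(0,1)$, we set
$$l(p)=\min\{P(E|H): P \text{ coherent on } \mathcal F\cup\{E|H\},\ P(E_i|H_i)\ge p \text{ for all } i\}.$$
The family *p-entails* $E|H$, written $\mathcal F\Rightarrow_p E|H$, if $l(p)\to1$ as $p\to1$. If $E^cH=\emptyset$, then trivially $l\equiv 1$. We call the pair $(\mathcal F,E|H)$ *proper* when $\mathcal F$ is finite, nonempty and p-consistent, and $E^cH\neq\emptyset$.

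The *quasi conjunction* $\mathcal C(\mathcal F)$ is false when some member of $\mathcal F$ is false, void when all are void, and true otherwise. The *inclusion* $A|H\subseteq B|K$ means that $AH\subseteq BK$ and $B^cK\subseteq A^cH$. As in [10], $\mathcal K$ denotes the class of the nonempty $\mathcal S\subseteq\mathcal F$ with $\mathcal C(\mathcal S)\subseteq E|H$. By [10, Thms 5 and 6], a p-consistent family p-entails the quasi conjunction of each nonempty subfamily, and a proper pair is a p-entailment if and only if $\mathcal K\ne\emptyset$.

### 2.3. Matrix games

The value of a real matrix $M$ is
$$\operatorname{val}M=\min_x\max_i\,(Mx)_i=\max_y\min_j\,(y^TM)_j,$$
where $x,y$ range over probability vectors. We use two standard constructions (cf. [4, Prop. 3.1]).

*Sum.* The matrix with entry $M_{ij}+M'_{i'j'}$ in row $(i,i')$ and column $(j,j')$ has value $\operatorname{val}M+\operatorname{val}M'$.

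*Substitution.* Given an array of matrices $G_{ij}$, we form a matrix $G$ as follows. A row of $G$ is an index $i$ together with a row $k_j$ of $G_{ij}$ for every $j$. A column is an index $j$ together with a column $m_i$ of $G_{ij}$ for every $i$. The corresponding entry is $G_{ij}(k_j,m_i)$. Then
$$\operatorname{val}G=\operatorname{val}\big[\operatorname{val}G_{ij}\big]_{ij}.$$

In both cases each player secures the stated value by making all choices independently and optimally.

## 3. The Profile of a Probabilistic Entailment

Throughout the paper $r=(1-p)/p$, and $\mathbb Q(p)$ is the field of rational functions with rational coefficients.

**Definition 1.** The *profile* of a proper pair is the odds ratio
$$\theta(p)=\frac{l(p)}{1-l(p)}\cdot\frac{1-p}{p},\qquad 0<p<1.$$

Lemma 1 below shows that $l(p)<1$. The profile determines the bound, since $l=p\theta/(1-p+p\theta)$.

**Example 1.** The four bounds for $\mathcal C(\mathcal F)$ in [11] give the following profiles. Only the displayed logical relations are assumed.

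| Premises | $l(p)$ | $\theta(p)$ |
|---|---|---|
| $A\vert H,\ B\vert K$ | $\max\{2p-1,0\}$ | $\max\{1-\frac1{2p},0\}$ |
| $A\vert H,\ B\vert AH$ | $p^2$ | $p/(1+p)$ |
| $A\vert H,\ A\vert K$ | $p/(2-p)$ | $1/2$ |
| $A\vert H\subseteq B\vert K$ | $p$ | $1$ |

With a proper pair we associate the linear program
$$\mu(p)=\min\{\lambda(EH):\ \lambda\ge0,\ \lambda(E^cH)=1,\ \lambda(E_i^cH_i)\le r\lambda(E_iH_i)\text{ for all }i\}.\tag{1}$$

**Lemma 1.** For a proper pair, $\mu$ is finite, nondecreasing and right-continuous. Moreover, $l(p)<1$ and $\theta(p)=r\,\mu(p-)$, where $\mu(p-)$ is the left limit.

*Proof.* By p-consistency and Theorem 1, some strictly positive $\lambda^0$ with $\lambda^0(E^cH)=1$ satisfies all the inequalities of (1) strictly. Hence (1) has an optimal solution $\lambda$, and clearly $\mu$ is nondecreasing.

For $0<\varepsilon<1$ the mass $(1-\varepsilon)\lambda+\varepsilon\lambda^0$ is strictly positive, and it remains feasible for thresholds slightly greater than $p$. Letting $\varepsilon\to0$, we obtain right-continuity and $l(p)\le\mu(p)/(1+\mu(p))$.

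Let $q<p$. An assessment attaining $l(p)$ is a limit of assessments induced by positive masses. After normalization, these masses are eventually feasible for the threshold $q$. Therefore
$$\frac{l(q)}{1-l(q)}\le\mu(q)\le\frac{l(p)}{1-l(p)}.$$
Finally, $l$ is left-continuous: a limit point, as $q\uparrow p$, of assessments attaining $l(q)$ is coherent and meets the threshold $p$. The result follows by letting $q\uparrow p$. ∎

**Definition 2.** A function $\theta:(0,1)\to\mathbb R$ is *admissible* if:

(a) it is nondecreasing;

(b) there are algebraic numbers $0=a_0<\dots<a_k=1$ and $f_1,\dots,f_k\in\mathbb Q(p)$ such that $\theta=f_j$ on $(a_{j-1},a_j)$;

(c) if $a\in[a_{j-1},a_j]\cap(0,1)$ and $f_j'(a)=0$, then $f_j(a)\in\mathbb Q$.

By (a), $f_j$ has no pole at the points considered in (c). A function on $[0,1]$ is called admissible when its restriction to $(0,1)$ is admissible.

**Theorem 2.** The profile of every proper pair is admissible and left-continuous.

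*Proof.* By Lemma 1 it is enough to prove that $r\mu(p)$ is admissible. Let $T$ and $J$ index the constituents contained in $EH$ and in $E^cH$, respectively. Set $x_h=r\lambda_h$ for $h\in T$, and $x_h=\lambda_h$ otherwise. Then
$$r\mu(p)=\min\{x(T):\ x\ge0,\ x(J)=1,\ M(p)x\le0\}.\tag{2}$$
According to whether $C_h$ makes the $i$-th premise false, true or void, the entry $M_{ih}$ is
$$1/r,\ -1,\ 0\quad(h\in T);\qquad\qquad 1,\ -r,\ 0\quad(h\notin T).$$
Thus every entry is either a rational constant or a function with positive derivative on $(0,1)$.

(a) The feasible set of (2) shrinks as $p$ increases.

(b) After adding slack variables, the constraint matrix has full row rank. Hence for every $p$ some basis is both primal and dual feasible. Whether a given basis has this property depends on the signs of finitely many members of $\mathbb Q(p)$. Cut $(0,1)$ at the zeros and poles of all such functions which are not identically zero. On each resulting interval one basis matrix $N=N(p)$ is optimal throughout, and the value is
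$$f=c^Tx=y^Tb,\qquad\text{where}\quad Nx=b,\quad y^TN=c^T.$$
Here $b,c$ are constant rational vectors, and the components of $x,y$ belong to $\mathbb Q(p)$.

(c) Fix one of these intervals. Write $N=N_0+D$, where $N_0$ contains the constant entries and $D$ the others. On the interval we have $x\ge0$. Moreover, $y_i\le0$ for every row coming from $M$, by dual feasibility at the slack columns. Differentiating $f=c^TN^{-1}b$, we obtain
$$f'=\sum_{i,h}(-y_i)\,D'_{ih}\,x_h ,$$
a sum of nonnegative terms. Let $a\in(0,1)$ be in the closure of the interval, with $f'(a)=0$. Then every term tends to zero at $a$. Denoting by $\operatorname{ord}$ the order of vanishing at $a$ (negative at a pole, infinite for the zero function), we have
$$D_{ih}\neq0\ \Longrightarrow\ \operatorname{ord}y_i+\operatorname{ord}x_h\ge1.\tag{3}$$

We now use a device familiar from proofs of Dehn's theorem on squared rectangles. Let $\pi:\mathbb R\to\mathbb Q$ be a $\mathbb Q$-linear map with $\pi(1)=1$, and apply it coefficientwise to formal Laurent series in $p-a$. This operation never lowers the order, and it commutes with constant rational matrices. From $Nx=b$ we obtain $N_0\pi(x)=b-\pi(Dx)$. Hence
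$$\pi(f)=c^T\pi(x)=y^T(N_0+D)\pi(x)=f+\sum_{i,h}y_i\big[D_{ih}\pi(x_h)-\pi(D_{ih}x_h)\big].$$
The entries of $D$ have no pole at $a$. Thus, by (3), every term of the last sum has order at least one. Comparing constant coefficients gives $\pi(f(a))=f(a)$, that is, $f(a)\in\mathbb Q$. ∎

For quasi conjunction two more conditions hold.

**Theorem 3.** The profile of a proper pair $(\mathcal F,\mathcal C(\mathcal F))$ with $n$ premises is continuous, coincides with $r\mu$, and is at most $n$.

*Proof.* The only possible constituent outside $T\cup J$ makes all the premises void, so we can omit it. As $q\uparrow p$, the optimal masses in (1) then have total weight at most $1+\mu(p)$, and any limit point is feasible for $p$. Hence $\mu(p-)=\mu(p)$, and Lemma 1 gives the first two assertions.

Let $\Gamma$ be the set of the premises verified by no $C_h$ with $h\in T$. We claim that some $C_{h_0}$, with $h_0\in J$, falsifies no member of $\Gamma$. This is clear if $\Gamma=\emptyset$. Otherwise $\mathcal F\Rightarrow_p\mathcal C(\Gamma)$, so $\mathcal C(\Gamma)$ is true at some $C_{h_0}$. This constituent verifies a member of $\Gamma$ and falsifies none. Thus $h_0\notin T$, and so $h_0\in J$.

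Choose at most $n$ indices in $T$ whose constituents together verify all the premises outside $\Gamma$. Set $x_h=1$ for these indices and for $h_0$, and $x_h=0$ elsewhere. The constituents indexed by $T$ falsify no premise, so $x$ is feasible in (2), with $x(T)\le n$. ∎

**Example 2.** Both continuity and boundedness may fail for other conclusions. Let $A,B$ be logically independent.

(i) The family $\{A,\,B|A^c\}$ p-entails $A\vee B$, with $l(p)=1-(1-p)^2$. Hence $\theta(p)=(2-p)/(1-p)$.

(ii) The family $\{A,B\}$ p-entails $AB|(AB\vee A^cB^c)$; compare [5, formula (3.1)]. For $p>\frac12$, adding the two inequalities of (1) gives $\lambda(A^cB^c)\le r\lambda(AB)$, and equality can be attained. For $p\le\frac12$ we may set $P(AB^c)=P(A^cB)=\frac12$ and give the conclusion probability zero. Thus $\theta$ jumps from $0$ to $1$ at $\frac12$.

## 4. The class $\mathcal V$

We denote by $\mathcal V$ the class of the functions
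$$p\mapsto\operatorname{val}(\mathbf A+p\mathbf B),\qquad p\in[0,1],$$
where $\mathbf A,\mathbf B$ are rational matrices and $\mathbf B\ge0$ entrywise. Its members are continuous and nondecreasing. In this section neighborhoods are relative to $[0,1]$.

**Properties of class $\mathcal V$**

1. $\mathcal V$ contains the rational constants and is closed under sums and positive rational multiples. It contains the value of every matrix with entries in $\mathcal V$; in particular, it is closed under $\max$ and $\min$.
2. Let $f,g\in\mathcal V$. If $f,g\ge0$, then $fg\in\mathcal V$. If $f,g\le0$, then $-fg\in\mathcal V$.
3. Every $f\in\mathcal V$ can be written, for $p\in(0,1]$, as $\operatorname{val}(\mathbf A-r\mathbf B)$, with $\mathbf A,\mathbf B$ rational and $\mathbf B\ge0$.
4. If $f\in\mathbb Q(p)$ has no pole at $a\in[0,1]$ and $f'(a)>0$, then $f$ coincides near $a$ with a member of $\mathcal V$.
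5. Every continuous admissible function on $[0,1]$ belongs to $\mathcal V$.

Property 1 follows from Section 2.3. Properties 2 and 3 follow from two explicit games.

**Proposition 1.** Properties 2 and 3 hold.

*Proof.* Let $\kappa>0$ be a rational bound for the absolute values of $f$ and $g$. For $f,g\ge0$ we have
$$\operatorname{val}\begin{pmatrix}f&0\\ f+g-\kappa&g\end{pmatrix}=\frac{fg}{\kappa}.$$
Indeed, the row strategy $(1-f/\kappa,\,f/\kappa)$ and the column strategy $(g/\kappa,\,1-g/\kappa)$ each give this payoff against every reply. For $f,g\le0$ we apply the formula to $-f,-g$ and exchange the players, obtaining
$$\operatorname{val}\begin{pmatrix}f&f+g+\kappa\\ 0&g\end{pmatrix}=-\frac{fg}{\kappa}.$$
All the entries belong to $\mathcal V$, so Property 1 gives Property 2.

For $\beta\ge0$, the row strategy $(p,1-p)$ and the column strategy $(1-p,p)$ show that
$$\alpha+\beta p=\operatorname{val}\begin{pmatrix}\alpha+\beta&\alpha+\beta-\beta r\\ \alpha&\alpha+\beta\end{pmatrix}.$$
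Substituting such a matrix for every entry gives Property 3. ∎

For Property 4 we represent $f$ as a saddle value and confine both players near the saddle point.

**Proposition 2.** Property 4 holds.

*Proof.* Write $f=u/w$, where $u=\sum_{k=0}^du_kp^k$ and $w=\sum_{k=0}^dw_kp^k$ have rational coefficients and $w(a)\ne0$. The square system
$$x_k-px_{k-1}=0\quad(1\le k\le d),\qquad \sum_kw_kx_k=1$$
has the form $N(p)x=b$, with $N(p)=N_0+pN_1$ and $N_0,N_1,b$ rational. Near $a$ its unique solution is $x_k(p)=p^k/w(p)$. Thus $f=c^Tx(p)$, where $c=(u_k)$. Set $y(p)^T=c^TN(p)^{-1}$ and
$$\Lambda_p(y,x)=c^Tx+y^Tb-y^TN(p)x .$$
For all $x$ and $y$ we have
$$\Lambda_p(y(p),x)=\Lambda_p(y,x(p))=f(p).\tag{4}$$

The coefficient of $p$ in $\Lambda_p(y,x)$ is $-y^TN_1x$. At $(y(a),x(a))$ it equals $f'(a)>0$. Choose boxes $Y,X$ with rational vertices, containing $y(a),x(a)$ in their interiors, so small that this coefficient is positive on $Y\times X$.

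Consider the matrix with entries $\Lambda_p(y,x)$, where $y$ and $x$ run over the vertices of $Y$ and $X$. Its value belongs to $\mathcal V$. Since $\Lambda_p$ is affine in each argument, mixed strategies act as points of the two boxes. For $p$ near $a$ we have $y(p)\in Y$ and $x(p)\in X$. By (4), the value is then $f(p)$. ∎

The next result proves Property 5, and is the place where condition (c) is used.

**Theorem 4.** Every continuous admissible $\theta:[0,1]\to\mathbb R$ belongs to $\mathcal V$.

*Proof.* We first show that $\theta$ coincides with a member of $\mathcal V$ near each $a\in[0,1]$. Let $f$ and $g$ be the rational pieces to the left and to the right of $a$; at an endpoint we ignore the missing side. If $a$ is algebraic, let $m$ be its minimal polynomial, with the sign chosen so that $m'(a)>0$. We distinguish three cases.

(i) *$a$ is transcendental.* Then $f=g$. Either this function is a rational constant, or $f'(a)>0$ and Property 4 applies.

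(ii) *$a$ is algebraic and $c=\theta(a)$ is rational.* This case includes the endpoints. Let $\tilde m\in\mathcal V$ coincide with $m$ near $a$.

If $g$ is constant, set $\varphi_+=0$. Otherwise, let $k\ge1$ be the order of $g-c$ at $a$. The function $h=(g-c)/m^{k-1}\in\mathbb Q(p)$ has a simple zero at $a$ and is positive just to its right. Hence $h'(a)>0$, and $h$ coincides near $a$ with some $\tilde h\in\mathcal V$. By Properties 1 and 2,
$$\varphi_+=\max\{\tilde h,0\}\,\big(\max\{\tilde m,0\}\big)^{k-1}\in\mathcal V.$$
Near $a$, this function equals $0$ on the left and $g-c$ on the right.

If $f$ is constant, set $\varphi_-=0$. Otherwise, let $k$ now be the order of $f-c$, and let $h=(f-c)/(-m)^{k-1}$. This function has a simple zero at $a$ and is negative just to its left, so again $h'(a)>0$. With $\tilde h$ chosen as before, the second part of Property 2, applied $k-1$ times, gives
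$$\varphi_-=\min\{\tilde h,0\}\,\big(-\min\{\tilde m,0\}\big)^{k-1}\in\mathcal V.$$
Near $a$, this function equals $f-c$ on the left and $0$ on the right. Therefore $\theta=c+\varphi_-+\varphi_+$ near $a$.

(iii) *$a$ is algebraic and $\theta(a)$ is irrational.* By (a) and (c), both $f'(a)$ and $g'(a)$ are positive. Choose $\eta\in\mathbb Q$ such that $u=f-\eta m$ satisfies
$$0<u'(a)<\min\{f'(a),g'(a)\}.$$
Property 4 applies to $u$. The function $\theta-u$ is increasing near $a$, has pieces in $\mathbb Q(p)$, and vanishes at $a$. So the argument of case (ii) applies to it, and we add the two representations.

By compactness, there are now rational numbers $0=t_0<\dots<t_s=1$ and functions $v_j\in\mathcal V$ such that $\theta=v_j$ on $[t_{j-1},t_j]$. The numbers $c_j=\theta(t_j)$ are rational. Since each $v_j$ is nondecreasing on all of $[0,1]$, we have
$$\theta=c_0+\sum_{j=1}^s\Big(\min\big\{\max\{v_j,c_{j-1}\},\,c_j\big\}-c_{j-1}\Big).$$
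By Property 1, $\theta\in\mathcal V$. ∎

## 5. Characterization of the Exact Bounds

We first show that logical dependencies can simulate rational coefficients.

**Lemma 2.** Let $\mathbf A=(a_{ij})$ and $\mathbf B=(b_{ij})$ be nonnegative rational matrices of the same size, and let $T,J$ be disjoint sets of columns, with $J\ne\emptyset$. Assume that, for every $r>0$, some $x\ge0$ satisfies $\mathbf Ax<r\mathbf Bx$ in every row. Then there is a proper pair $(\mathcal F,E|H)$ with
$$\mu(p)=\min\{x(T):\ x\ge0,\ x(J)=1,\ \mathbf Ax\le r\mathbf Bx\}.\tag{5}$$
Moreover, $E|H=\mathcal C(\mathcal F)$ if the following conditions hold: every column belongs to $T\cup J$; each column in $T$ is zero in $\mathbf A$ and nonzero in $\mathbf B$; each column in $J$ is nonzero in $\mathbf A$.

*Proof.* Multiplying both matrices by the same positive integer, we may assume that they are integral. Partition the sure event into events $W_j$, one for each column, each consisting of $\nu=\max_{i,j}(a_{ij}+b_{ij})$ atoms. For every row $i$, consider all the pairs $X,Y$ of incompatible events which contain, for each $j$, exactly $a_{ij}$ and $b_{ij}$ atoms of $W_j$, respectively. The hypothesis implies $Y\ne\emptyset$. Let $\mathcal F$ consist of all the resulting conditional events $Y|(X\vee Y)$, and set
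$$E=\bigvee_{j\in T}W_j,\qquad H=\bigvee_{j\in T\cup J}W_j .$$

Let $\lambda$ be feasible in (1), and set $x_j=\lambda(W_j)$. Averaging $\lambda(X)\le r\lambda(Y)$ over the pairs of row $i$ gives $(\mathbf Ax)_i/\nu\le r(\mathbf Bx)_i/\nu$. Conversely, given $x\ge 0$, spread $x_j$ uniformly over $W_j$. Then $\lambda(X)=(\mathbf Ax)_i/\nu$ and $\lambda(Y)=(\mathbf Bx)_i/\nu$ for every pair of row $i$. This proves (5).

Spreading a strict solution gives every $Y$ positive mass and every premise probability greater than $p$. Hence $\mathcal F$ is p-consistent.

Under the last conditions, each atom of $E$ verifies some premise and falsifies none, while every other atom falsifies some premise. Thus $\mathcal C(\mathcal F)=E|H$. ∎

We can now describe all the exact bounds of the QAND rule.

**Theorem 5.** Given $\theta:(0,1)\to[0,\infty)$, the following assertions are equivalent:

1. $\theta$ is the profile of a proper pair $(\mathcal F,\mathcal C(\mathcal F))$;
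2. $\theta$ is admissible, continuous, bounded and not identically zero.

*Proof.* $(1\Rightarrow2)$ This follows from Theorems 2 and 3 and from $\mathcal F\Rightarrow_p\mathcal C(\mathcal F)$.

$(2\Rightarrow1)$ Extend $\theta$ continuously to $[0,1]$; then $\theta(1)>0$. By Theorem 4 and Property 3, we have $\theta=\operatorname{val}(\mathbf A-r\mathbf B)$ for all $r\ge0$, with rational matrices and $\mathbf B\ge0$.

We can also arrange that $\mathbf A\ge0$. Indeed, for any $r\geq 0$, an optimal row strategy $y$ satisfies
$$y^T\mathbf A\ \ge\ y^T(\mathbf A-r\mathbf B)\ \ge\ \theta(p)\mathbf 1^T\ \ge\ 0 .$$
So it belongs to the rational polytope $Y$ of the probability vectors with $y^T\mathbf A\ge0$. Replace the rows of the two matrices by $y^T\mathbf A$ and $y^T\mathbf B$, where $y$ runs over the vertices of $Y$. This amounts to restricting the row player to $Y$, so the value is unchanged for every $r$. Now $\mathbf A\geq 0$, and $\mathbf A$ has no zero column because $\operatorname{val}\mathbf A=\theta(1)>0$.

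Add a variable $x_0$ and consider the system
$$\mathbf Ax\le r(x_0\mathbf 1+\mathbf Bx),$$
with $T=\{0\}$ and with $J$ the set of the other columns. The choice $x=0$, $x_0=1$ is a strict solution, and all the conditions of Lemma 2 hold. We obtain a proper pair $(\mathcal F,\mathcal C(\mathcal F))$ with
$$r\mu(p)=\max\{0,\operatorname{val}(\mathbf A-r\mathbf B)\}=\theta(p).$$
By Theorem 3, its profile is $\theta$. ∎

The next result shows that the two phenomena of Example 2, jumps and a pole at $p=1$, are all that an arbitrary conclusion adds.

**Theorem 6.** Given $\theta:(0,1)\to[0,\infty)$, the following assertions are equivalent:

1. $\theta$ is the profile of a proper pair $(\mathcal F,E|H)$ with $\mathcal F\Rightarrow_pE|H$;
2. $\theta$ is admissible, left-continuous and not identically zero.

*Proof.* $(1\Rightarrow2)$ This follows from Theorem 2 and from $l(p)\to1$.

$(2\Rightarrow1)$ We proceed in three steps.

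(i) *Decomposition.* The function $\psi=\theta/(1+\theta)$ is admissible, with values in $[0,1)$. Let $d_1<\dots<d_k$ be its discontinuities, which are algebraic, and set $d_0=0$, $d_{k+1}=1$. For $j=0,\dots,k$ there is a continuous admissible $\psi_j$ on $[0,1]$ such that
$$\psi_j=\psi\ \text{ on }(d_j,d_{j+1}),\qquad \psi_j\le\psi\ \text{ on }(d_j,1).$$

To construct it, we extend the restriction of $\psi$ to $(d_j,d_{j+1})$ beyond $d=d_{j+1}$, when $d<1$, as follows. If $\psi(d-)$ is rational, we continue by this constant. Otherwise the last piece $f$ has $f'(d)>0$. We then follow $f$ up to a rational $d'\in(d,1)$, so close to $d$ that $f'>0$ on $[d,d']$ and $f(d')<\psi(d+)$, and we continue by the constant $f(d')$. The extension to the left of $d_j$ is symmetric, and there no inequality is required.

It follows that $\psi_j<1$ on $[0,1)$ and that, for $p$ different from all the $d_j$,
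$$\psi(p)=\max\{\psi_j(p):d_j<p\}.\tag{6}$$
Property 4, applied to the minimal polynomial of $d_j$ with the suitable sign, gives a function $\sigma_j\in\mathcal V$ which has the sign of $p-d_j$ near $d_j$. By monotonicity it has this sign everywhere. By Theorem 4 and Property 3 we can write
$$\psi_j=\operatorname{val}(\mathbf A_j-r\mathbf B_j),\qquad\sigma_j=\operatorname{val}(\mathbf A'_j-r\mathbf B'_j),$$
with rational matrices and $\mathbf B_j,\mathbf B'_j\ge0$.

(ii) *A linear system.* Take nonnegative scalars $v,t,w$ and nonnegative vectors $x_j,\bar x_j,z_j,\bar z_j$. For all $j$ and all rows $i,i'$ we impose
$$|x_j|=v+t,\qquad(\mathbf A_jx_j-\mathbf B_j\bar x_j)_i+(\mathbf A'_jz_j-\mathbf B'_j\bar z_j)_{i'}\le v,\tag{7}$$
$$\bar x_j\le rx_j,\qquad\bar z_j\le rz_j,\qquad w\le rt.\tag{8}$$

Since $\mathbf B_j,\mathbf B'_j\ge0$, nothing is lost by taking $\bar x_j=rx_j$ and $\bar z_j=rz_j$. Hence, for given $v,t$, the constraints of index $j$ are solvable if and only if
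$$(v+t)\psi_j(p)+\zeta\,\sigma_j(p)\le v\quad\text{for some }\zeta\ge0,$$
where $\zeta$ stands for $|z_j|$. This always holds if $p<d_j$. If $p>d_j$, it amounts to $(v+t)\psi_j(p)\le v$.

Let $p$ be different from all the $d_j$. By (6), these conditions together say that $(v+t)\psi(p)\le v$, that is, $v\ge\theta(p)t$. So the minimum of $v$ subject to (7), (8) and $w=1$ is $\theta(p)/r$.

Moreover, for every $r>0$ some solution of (7) satisfies (8) strictly. Choose $v\in(0,1)$ greater than all the $\psi_j(p)$, and set $t=1-v$, $w=0$. Let $x_j$ be a strictly positive probability vector close enough to an optimal column strategy of $\mathbf A_j-r\mathbf B_j$. Finally, take $\bar x_j=(1-\delta)rx_j$, $z_j=\delta\mathbf 1$ and $\bar z_j=0$, with $\delta>0$ small.

(iii) *Realization.* The constraints (7) involve neither $r$ nor $w$. They define a rational polyhedral cone in the nonnegative orthant of the variables other than $w$. Choose finitely many rational generators $g_h$ of this cone, scaled so that their $v$-coordinate is $0$ or $1$, and write its points as $\sum_h\xi_hg_h$, with $\xi\ge0$.

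In the variables $(\xi,w)$ the system (8) has the form required in Lemma 2, because the generators are nonnegative. By step (ii) it is strictly solvable for every $r>0$. Let $T$ index the generators with $v$-coordinate $1$, and let $J$ consist of the column of $w$. Lemma 2 gives a proper pair with $r\mu(p)=\theta(p)$ outside a finite set.

By Lemma 1 and left-continuity, the profile of this pair is $\theta$ everywhere. Finally, $l/(1-l)=\theta/r\to\infty$ as $p\to1$, so $\mathcal F\Rightarrow_pE|H$. ∎

Comparing Theorems 5 and 6, we obtain

**Corollary 1.** The bound $l$ of a proper pair with $\mathcal F\Rightarrow_pE|H$ is also the bound of some proper pair $(\mathcal F',\mathcal C(\mathcal F'))$ if and only if $l$ is continuous and $\liminf_{p\to1}\frac{1-l(p)}{1-p}>0$.

The example below shows that condition (c) cannot be omitted.

**Example 3.** The polynomial $\theta_0(p)=15p-20p^3+12p^5$ is positive and strictly increasing on $(0,1)$, with $\theta_0'=15(2p^2-1)^2$. Its critical value is $\theta_0(1/\sqrt2)=4\sqrt2$. Hence it is not the profile of any proper pair.

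On the other hand, $\theta_0(p)+\varepsilon p$ is the profile of a quasi conjunction for every rational $\varepsilon>0$. So is $1+(2p^2-1)^3$, which has the same critical point as $\theta_0$, but critical value $1$.

We give two further consequences. The second concerns critical thresholds of the kind considered in [5], here for arbitrary conditional events.

**Corollary 2.** (i) Let $p_1<\dots<p_s$ and $z_1,\dots,z_s$ be rational numbers in $(0,1)$. Some proper pair has $l(p_j)=z_j$ for all $j$ if and only if the numbers $\frac{z_j(1-p_j)}{(1-z_j)p_j}$ are nondecreasing in $j$. In this case the conclusion can be taken to be $\mathcal C(\mathcal F)$.

(ii) For every algebraic $a\in(0,1)$ there is a proper pair $(\mathcal F,\mathcal C(\mathcal F))$ such that $l(p)\ge p$ if and only if $p\ge a$.

*Proof.* (i) Necessity follows from Theorem 2. For sufficiency, interpolate the odds ratios linearly, extend by constants, and apply Theorem 5.

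(ii) Let $m$ be the minimal polynomial of $a$, signed so that $m'(a)>0$. Choose rationals $0<\alpha<a<\beta<1$ such that $m'>0$ and $m>-1$ on $[\alpha,\beta]$. Apply Theorem 5 to the function $1+m$ on $[\alpha,\beta]$, extended by constants. The assertion follows because $l(p)\ge p$ amounts to $\theta(p)\ge1$. ∎

## 6. The case $\mathcal K=\{\mathcal F\}$

The families constructed in Lemma 2 may contain many premises which are not needed for p-entailment. We now show that this cannot be avoided. Consider a proper pair $(\mathcal F,\mathcal C(\mathcal F))$ with $\mathcal K=\{\mathcal F\}$, so that no smaller subfamily p-entails the conclusion.

Let $G$ be a finite digraph without loops or parallel arcs (opposite arcs are allowed), with adjacency matrix $M$. Let $S$ be a nonempty set of vertices. The series
$$W_{G,S}(r)=\sum_{k\ge0}\big(\mathbf 1_S^TM^k\mathbf 1\big)\,r^{k+1}$$
counts by their length the walks which start in $S$.

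**Theorem 7.** If $(\mathcal F,\mathcal C(\mathcal F))$ is proper and $\mathcal K=\{\mathcal F\}$, then there is a pair $(G,S)$ as above such that, for all $p$ close enough to $1$,
$$\frac{1-l(p)}{l(p)}=W_{G,S}(r).$$
Conversely, every series $W_{G,S}$ is obtained in this way.

*Proof.* Let $V_h$ and $F_h$ be the sets of the indices of the premises verified and falsified by $C_h$, respectively, and let $T,J$ be as in (2). A nonempty subfamily belongs to $\mathcal K$ if and only if its index set meets $F_h$ for every $h\in J$. Hence $\mathcal K=\{\mathcal F\}$ if and only if all the sets $J_i=\{h:F_h=\{i\}\}$ are nonempty.

Assume this, and let $r\le1/(2n)$. The equations
$$y_i=1+r\max_{h\in J_i}y(V_h),\qquad i=1,\dots,n,$$
have a solution in $[1,2]^n$, because their right-hand sides define a contraction of this cube. For every $h\in J$ we have
$$y(F_h)-r\,y(V_h)\ge1 .$$
This follows from the equations if $F_h$ is a singleton, and otherwise from $y(F_h)\ge2$ and $r\,y(V_h)\le1$. Multiplying the inequalities of (1) by the $y_i$ and adding, we obtain
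$$\lambda(J)\le R\,\lambda(T),\qquad R=r\max_{h\in T}y(V_h).\tag{9}$$

Choose $h_i\in J_i$ and $h_0\in T$ attaining the maxima. Let $G$ have the arcs $i\to j$ with $j\in V_{h_i}$, and let $S=V_{h_0}$. Then $y=(I-rM)^{-1}\mathbf 1$, so that $R=W_{G,S}(r)$.

Give mass $1$ to $C_{h_0}$ and mass $x_i$ to $C_{h_i}$, where
$$x^T=r\mathbf 1_S^T(I-rM)^{-1}\ge0 .$$
Since $x^T=r(\mathbf 1_S^T+x^TM)$, all the inequalities of (1) hold with equality. So does (9), because $|x|=R$. After normalization we obtain $\mu(p)=1/R$, and Theorem 3 gives $(1-l)/l=R$.

The pair $(G,S)$ may depend on $r$, but it has finitely many possible values. Each $W_{G,S}$ is a rational function, and so is $(1-l)/l$ for small $r$, by Theorem 2. Hence one pair works for all small $r$.

Conversely, given $(G,S)$, delete the vertices not reachable from $S$ and call the others $1,\dots,n$. Take a partition $C_0,\dots,C_n$ of the sure event. Let the $j$-th premise be false on $C_j$, true on $C_i$ when $i\to j$, true on $C_0$ when $j\in S$, and void elsewhere.

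For small $r$, the mass $(1,x)$ defined above is strictly positive, by reachability, and gives every premise probability $p$. So the family is p-consistent. Here $T=\{0\}$ and $J_i=\{i\}$. Thus $\mathcal K=\{\mathcal F\}$, and the first part of the proof returns the given pair $(G,S)$. ∎

**Example 4.** Let $S$ consist of all the $n$ vertices. The complete digraph gives $W_{G,S}=nr/(1-(n-1)r)$, that is, the Łukasiewicz bound $1-n(1-p)$. The transitive tournament gives $(1+r)^n-1$, that is, the product bound $p^n$. The digraph with no arcs gives $nr$, that is, the Hamacher bound.

**Remark 1.** By Theorem 7, if $\mathcal K=\{\mathcal F\}$ then the profile of $(\mathcal F,\mathcal C(\mathcal F))$ tends, as $p\to1$, to the reciprocal of the number of vertices in $S$. Thus the constant profile $2/3$ occurs for a quasi conjunction, by Theorem 5, but only in the presence of redundant premises.

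## 7. Conclusions

We have characterized the exact lower bounds of nontrivial p-entailments from finite p-consistent families, as functions of a common threshold on the premises. Apart from left-continuity and piecewise rationality, they obey two laws: the odds ratio between conclusion and premises is nondecreasing, and its critical values are rational. Under logical dependencies the QAND rule realizes exactly those profiles which are also continuous and bounded. When no premise is redundant, its bounds near certainty are exactly those given by counting walks in a digraph.

Our constructions may use very many premises, and we have not determined the least number needed for a given profile. We also leave open the corresponding characterization for several independent thresholds.

## References

[1] E. W. Adams, *The Logic of Conditionals*, Reidel, Dordrecht, 1975.

[2] E. W. Adams, Transmissible improbabilities and marginal essentialness of premises in inferences involving indicative conditionals, *J. Philos. Logic* 10 (1981) 149–177.

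[3] E. W. Adams, H. P. Levine, On the uncertainties transmitted from premises to conclusions in deductive inferences, *Synthese* 30 (1975) 429–460.

[4] G. Ashkenazi-Golan, E. Solan, A. Zseleva, Characterizing the value functions of polynomial games, arXiv:1910.06798.

[5] A. Atserias, J. L. Balcázar, M. E. Piceno, Relative entailment among probabilistic implications, *Log. Methods Comput. Sci.* 15(1) (2019) 10:1–10:30.

[6] L. Boveroux, M. Carvalho, A. Lodi, Q. Louveaux, On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422.

[7] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer, Dordrecht, 2002.

[8] D. Dubois, H. Prade, Conditional objects as nonmonotonic consequence relationships, *IEEE Trans. Syst. Man Cybern.* 24 (1994) 1724–1740.

[9] A. Gilio, Precise propagation of upper and lower probability bounds in System P, arXiv:math/0003046.

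[10] A. Gilio, G. Sanfilippo, Probabilistic entailment in the setting of coherence: The role of quasi conjunction and inclusion relation, *Int. J. Approx. Reason.* 54 (2013) 513–525.

[11] A. Gilio, G. Sanfilippo, Quasi conjunction, quasi disjunction, t-norms and t-conorms: Probabilistic aspects, *Inform. Sci.* 245 (2013) 146–167.

[12] R. B. Myerson, Multistage games with communication, *Econometrica* 54 (1986) 323–358.

[13] J. B. Paris, R. Simmonds, O is not enough, *Rev. Symb. Log.* 2 (2009) 298–309.
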